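# SPOT: Short Probes for Order-optimal Tomography via Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** At most $k$ of the $n$ links of an undirected network of diameter $D$ have non-zero delay. The delays are to be recovered from end-to-end probes chosen in advance, each of which uses at most $L$ links and crosses any link at most $M$ times. For all $k$, all $M\ge4$ and all $L\ge 2D$, we determine the worst-case number of probes up to an absolute constant. Our algorithm, SPOT, improves the trade-off between probes and path length given by the FRANTIC algorithm of Cai, Bakshi, Jaggi and Chen. It decodes its $m$ probes in $O(m+k\log n)$ operations. Its main component is an integer sensing matrix in which every interval of columns meets few rows. We also recover node delays without an isolation assumption, and come within a factor $O(\log^2 n)$ of the optimum on each individual network.

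## I. Introduction

Network tomography infers the state of individual links from packets sent through many of them. When few links are congested, this is a compressive sensing problem whose measurements must follow the topology [3], [4]. Two resources matter: the number of probes and the length of their paths.

Cai, Bakshi, Jaggi and Chen [1] showed that any non-negative integer row can be measured as the difference of two walks, one of which makes local loops. They combined this with a variant of SHO-FA [2] to obtain FRANTIC. Put $R_0=\lceil\log n/\log M\rceil$. For a design parameter $K\ge k$, their Theorem 2 uses $O(KR_0)$ probes of $O(Dn/K)$ links each. It decodes in $O(KR_0)$ operations and fails with probability $O(1/K)$.

Here the cost $D$ of reaching a link is multiplied by the cost $R_0$ of identifying it, and [1] gives no lower bound. Is this product necessary, and what is the true trade-off?

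## II. Our contribution

### A. Summary

Let $\lambda=kL/n$ and define

$$
m_1=\Big(k+\frac nL\Big)\left\lceil\frac{\log(2n/k)}{\log\big(M(\lambda+1/\lambda)\big)}\right\rceil,\qquad
m_2=\frac nL\min\left\{D,\ k\Big\lceil\frac{\log D}{\log(kM)}\Big\rceil\right\}.
$$

- SPOT recovers the delays on every network from $O(m_1+m_2)$ probes of length at most $L$.
- Every network requires $\Omega(m_1)$ probes, and some tree of diameter at most $D$ requires $\Omega(m_1+m_2)$.

This improves Theorem 2 of [1] in either resource.

- With the same number of probes, decoding time and error probability, the path length falls from $O(Dn/K)$ to $O\big(D+\frac nK(1+D/R_0)\big)$.
- With the same path length $\Theta(Dn/k)$, where $D\le k$, the number of probes falls from $O(kR_0)$ to $O\big(k\lceil\log(2n/k)/\log(MD)\rceil\big)$. This is optimal on every network.

### B. Techniques and results

Section VI constructs the sensing matrix. Section VII turns its rows into probes, using the local loops of [1]. Section VIII proves the lower bounds, and Section IX adapts the probes to a particular topology.

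Several ingredients are known. Peeling with a ratio test comes from [1], [2]; see also [10]. We analyse it by a witness-tree argument in the style of [11], and a final correction step uses the expander decoder of [12]. The idea of simulating large weights by small ones goes back to detecting matrices [9]. Our entropy bound adapts the method used for size-constrained group testing in [7].

### C. Explanation of design parameters

The quantity $\lambda$ is the expected number of congested links on a probe of length $L$ when congestion is uniformly random. The term $m_1$ is the cost of information, and $m_2$ is the cost of travel. Our matrix has two internal parameters. When $\lambda$ is small, $\rho\approx1/\lambda$ lets the position of a non-zero output carry information. When $\lambda$ is large, $\beta\approx\lambda$ lets many small weights act as one large weight.

| Reference | Setting | Measurements | Length | Decoding |
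|---|---|---|---|---|
| [3] | rapidly mixing networks | $O(k\log n)$ times a mixing factor | $O(n/k)$ | $\ell_1$ minimization |
| [5] | 0/1 rows, no network | $O(k\log n/\log k)$ | unrestricted | existence result |
| [1] | any network | $O(R_0(k+nD/L))$ | $L$ | $O(m)$ |
| This paper | any network | $O(m_1+m_2)$, tight | $L$ | $O(m+k\log n)$; $O(m)$ if $\lambda\le M$ |

**Table I. Related work.** Wang et al. [4] study 0/1 measurements on connected subgraphs, including a variant with bounded length. For random discrete signals and unrestricted pools, [6] gives an efficient order-optimal scheme. Boolean tests are studied under size constraints in [7] and under graph constraints in [8]. We know of no earlier tight trade-off involving the path length and the diameter.

## III. Model and problem formulation

*Network and delay model.* The network $\mathcal N=(\mathcal V,\mathcal E)$ is known and connected. It has $n$ links and diameter at most $D$. The delay vector $d\in\mathbb R^{\mathcal E}$ has at most $k$ non-zero entries.

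*Measurement model.* A *probe* is a walk that uses at most $L$ distinct links and crosses each at most $M$ times. It therefore has at most $ML$ hops. Its output is the sum of the delays along it, counted with multiplicity. The parameters are integers with

$$1\le k\le n,\qquad M\ge4,\qquad 2\le D\le n,\qquad 2D\le L\le2n.$$

Any $L\ge n$ imposes no constraint, so the last upper limit loses nothing.

A *scheme* is a random list of at most $m$ probes, independent of $d$, together with a decoder. It is *reliable* if it recovers each fixed $k$-sparse $d$ with probability at least $2/3$. As in [1], outputs are noiseless and the guarantee is for each fixed vector. Our probes all begin and end at one prescribed node, the *monitor*. Our lower bounds allow arbitrary endpoints.

*Computation.* Arithmetic, comparison, rounding and memory access have unit cost. The probes and the decoder's lookup tables are prepared beforehand, in expected polynomial time. Logarithms have base 2, and implied constants are absolute unless indicated.

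## IV. Key ideas

**Idea 1: Neighbouring links share a name.** Suppose a name takes $R$ measurements to transmit. We give one name to a *chunk* of about $R$ nearby links, and recover both the name and all the delays of the chunk from $O(R)$ rows. Each link then pays for $O(1)$ journeys instead of $R$. A small code prevents the delays in a chunk from cancelling.

**Idea 2: Lines in a finite plane amplify weights.** Two lines share at most one point. If a large weight is spread along one line, every other line therefore sees only a small weight, which a second measurement can cancel. This makes the columns denser. We hash long *runs* of chunks together, so that the extra entries cost no extra journeys.

**Idea 3: In a deep network, separate locations from values.** One set of probes finds the congested blocks of $D$ links. Another reads their contents using short temporary names.

## V. Main results

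A row *meets* a set of columns if it is non-zero in at least one of them.

**Theorem 1 (Compressive sensing with local integer matrices).** Let $k\le n$, $W$ and $\rho$ be positive integers, let $1\le\beta\le k$, and put
$$R=\big\lceil\log(2n/k)/\log(2W\rho\beta)\big\rceil .$$
There is a random matrix $A$ with $n$ columns, $O(\rho kR)$ rows and entries in $\{0,\dots,W\}$ such that:

1. Each fixed $k$-sparse $d\in\mathbb R^n$ is recovered from $Ad$ with probability at least $1-1/(20k)$.
2. Decoding takes $O(\rho kR+kR\log\beta)$ operations.
3. For every $s$, any $s$ consecutive columns are met by $O(s+\beta R)$ rows.

For $\rho=\beta=1$, this gives the guarantees of Theorem 1 of [1], with $\log n$ reduced to $\log(2n/k)$ and average row weight $O(n/k)$. It also adds property 3.

**Theorem 2 (Link congestion).** On every network, SPOT has the following properties.

1. It uses $O(m_1+m_2)$ probes.
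2. It recovers each fixed $k$-sparse $d$ with probability at least $1-1/(3k)$.
3. It decodes in $O(m_1+m_2+k\log n)$ operations, and in $O(m_1+m_2)$ operations if $\lambda\le M$.
4. Each probe uses at most $L$ links and crosses each at most $M$ times.

**Theorem 3 (Converse).** On every network, a reliable scheme needs $\Omega(m_1)$ probes. On some tree with $n$ links and diameter at most $D$, it needs $\Omega(m_1+m_2)$ probes. Both bounds hold even for non-negative delays.

In the node model, a walk accumulates the delay of a node at every visit. Theorem 3 of [1] assumes that each congested node has an uncongested neighbour. We remove this assumption.

**Theorem 4 (Node congestion).** In a network with $n+1$ nodes and diameter at most $D$, each fixed $k$-sparse vector of node delays is recovered with probability at least $1-1/(3k)$ from $O(m_1+m_2)$ walks. Each walk uses at most $2L$ links, at most $M$ times each. Decoding takes $O(m_1+m_2+k\log n)$ operations.

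## VI. A local algorithm for compressive sensing

It suffices to prove Theorem 1 with failure probability $O(1/k)$, for $k$ above an absolute constant. Indeed, we can then run the scheme with a large constant multiple of $k$, or use the identity matrix if that multiple exceeds $n$.

We first construct a *basic scheme*, in which $R$ is replaced by $R'=\lceil\log n/\log(2W\rho\beta)\rceil$.

**Lemma 1 (Spreading code).** For every positive multiple $N$ of 8, there is $C\in\{0,1\}^{N\times N/8}$ whose rows include those of the identity matrix, such that $Cv$ has at least $N/4$ non-zero entries for every real $v\ne0$.

*Proof.* Choose $C$ uniformly over $\mathbb F_2$. By Hoeffding's inequality, the probability that some non-zero binary vector has an image of weight below $N/4$ is at most $2^{N/8}e^{-N/8}<1$. Fix a matrix with no such vector and put it in systematic form by column operations over $\mathbb F_2$. Any set of more than $3N/4$ rows has full column rank over $\mathbb F_2$. It thus has an odd maximal minor, and so has full column rank over $\mathbb R$. ∎

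Let $q\ge2$ be a power of two and put $t=q^2$. Identify $o=(a,b)\in\mathbb F_q^2$ with the line $\{(x,ax+b):x\in\mathbb F_q\}$. Let $J$ be the $t\times t$ line–point incidence matrix, and let $\mathbf 1_o$ be the unit vector at $o$.

**Lemma 2 (Amplifying weights).** For every line $o$ and integer $0\le w\le qW$, there are $\phi(o,w),\psi(o,w)\in\{0,\dots,W\}^t$ with
$$J\phi(o,w)-\psi(o,w)=w\mathbf 1_o .$$
Moreover, $J$ can be applied to a real vector in $O(t\log t)$ operations.

*Proof.* Let $\phi$ distribute $w$ among the $q$ points of $o$, with at most $W$ on each. Then $J\phi$ equals $w$ at $o$ and is at most $W$ elsewhere. Take $\psi=J\phi-w\mathbf 1_o$.

For the running time, put $\chi(z)=(-1)^{\operatorname{Tr}z}$ and $\hat v(\xi,\eta)=\sum_{x,y}v(x,y)\chi(\xi x+\eta y)$. Orthogonality gives
$$(Jv)_{(a,b)}=q^{-1}\sum_\eta\chi(\eta b)\,\hat v(\eta a,\eta).$$
Both stages are Walsh–Hadamard transforms after re-indexing. ∎

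*Measurement design.* Let $q$ be the least power of two with $q\ge2\beta^{1/8}$, so that $t<16\beta^{1/4}$. Put $Q=\rho qW$. Let $N$ be the least multiple of 8 with $Q^{N/4}\ge n^3$. Then $N=O(R')$.

Cut the columns into *chunks* of $N/8$ consecutive columns. Group these into *runs* of $t$ consecutive chunks. The last chunk and the last run may be incomplete; missing coordinates count as zero. Write a chunk as $c=(B,o)$, where $B$ is its run and $o\in\mathbb F_q^2$ is its position. Let $d_c$ be the restriction of $d$ to $c$, and put $x_c=Cd_c\in\mathbb R^N$.

Give each chunk an independent uniform *label* $r_c\in\{0,\dots,Q-1\}^N$, and write
$$r_{c,i}=w_{c,i}+qWp_{c,i},\qquad 0\le w_{c,i}<qW,\quad 0\le p_{c,i}<\rho .$$

There are six *layers*. In each, the *buckets* form the group $\mathbb Z_G\times\mathbb F_q^2$, where $G=\lceil18k/t\rceil$. Its order $\mu$ satisfies $18k\le\mu=O(k)$. For each layer $a$ and run $B$, choose an independent uniform group element $h_a(B)$. In layer $a$, chunk $(B,o)$ goes to bucket $h_a(B)+(0,o)$. Thus the chunks of one run occupy distinct buckets with the same first coordinate.

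Fix a layer, an element $g\in\mathbb Z_G$ and a coordinate $i\le N$. Let $c$ range over the chunks whose bucket has the form $(g,o_c)$. We measure the following $\rho+2$ vectors in $\mathbb R^t$:

$$
Y_p=\sum_{c:\,p_{c,i}=p}x_{c,i}\mathbf 1_{o_c}\quad(0\le p<\rho),\qquad
\Phi=\sum_c x_{c,i}\,\phi(o_c,w_{c,i}),\qquad
\Psi=\sum_c x_{c,i}\,\psi(o_c,w_{c,i}).
$$

This gives $6\mu N(\rho+2)=O(\rho kR')$ rows. Each entry is an entry of $C$ times an integer in $[0,W]$, so it lies in $\{0,\dots,W\}$.

For each layer and each $i$, a run is met by at most $t$ rows of the $Y_p$ and at most $2t$ rows of $\Phi$ and $\Psi$. An interval of $s$ columns intersects at most $8s/(Nt)+2$ runs. It is therefore met by at most $144s+36Nt=O(s+\beta R')$ rows.

*Reconstruction algorithm.* Compute $\sum_pY_p$ and $J\Phi-\Psi+qW\sum_ppY_p$ for every layer, $g$ and $i$. By Lemma 2, this gives for every bucket the vectors
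$$\sigma=\sum_c x_c,\qquad \tau=\sum_c r_c\circ x_c ,$$
where the sums are over the chunks in that bucket and $\circ$ is the coordinatewise product. The cost is $O(\rho kN+kN\log t)$.

A precomputed dictionary maps the key $(I,r_c|_I)$ to $c$, for every chunk $c$ and every set $I$ of $N/4$ coordinates. Ties are broken arbitrarily. There are at most $n2^N=n^{O(1)}$ keys. A trie with perfect hashing at its nodes answers a query in $O(N)$ operations.

To *test* a bucket, let $I$ be the first $N/4$ non-zero coordinates of $\sigma$, and reject if there are fewer. Look up $(I,(\tau_i/\sigma_i)_{i\in I})$. Accept if this returns a chunk $c$ with $\tau=r_c\circ\sigma$.

The decoder starts with all buckets on a work list and tests them in turn. On accepting $c$, it reads $d_c$ from the identity coordinates of $\sigma$. It then subtracts $(\sigma,\tau)$ from the six buckets of $c$ and returns them to the list. It stops when the list is empty or after $k$ acceptances, so it makes $O(k)$ tests at a cost of $O(N)$ each. If the result has more than $k$ non-zero entries, it outputs zero.

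Call a non-empty set of chunks a *stopping set* if, in every layer, each member shares its bucket with another member. The chunks of a run are not hashed independently, so the usual expansion argument does not apply.

**Lemma 3 (No stopping set).** A fixed set $S$ of at most $k$ chunks contains a stopping set with probability $O(k^{-3/2})$.

*Proof.* Given a stopping set $X\subseteq S$, explore it as follows. Put one member in a queue and mark its run as found. To process a chunk $c$ from the queue, consider each layer $a$ in turn and choose another $c'\in X$ in the same bucket. It lies in a different run. There are three cases.

- If the run of $c'$ has not been found, record $(c,c',a)$ as *new*, mark that run as found, and add $c'$ to the queue.
- Otherwise, if the two runs are not yet connected by recorded pairs of layer $a$, record $(c,c',a)$ as *old*.
- Otherwise, record nothing.

Stop when the queue is empty or $j_0=\lceil\log k\rceil$ chunks have been processed. Let $j$ be the number processed; these chunks lie in distinct runs.

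In each layer, the recorded pairs form a forest on the runs, and none of the $j$ processed runs is isolated. Hence each layer has at least $j/2$ recorded pairs, and there are at least $3j$ in total. Each pair prescribes one difference $h_a(B)-h_a(B')$. By the forest property, a fixed record with $b$ pairs is consistent with the hash values with probability $\mu^{-b}$.

A record is specified by its first chunk, the case taken at each of its $6j$ steps, and the chunk $c'$ of each recorded pair. The records with $j=j_0$ therefore have total probability at most
$$k\,3^{6j_0}(k/\mu)^{3j_0}\le k\,8^{-j_0}\le k^{-2}.$$

If $j<j_0$, exactly $j\ge2$ runs were found. There are then $j-1$ new pairs and at least $2j+1$ old pairs. An old pair allows at most $j_0t$ choices of $c'$. These records have total probability at most
$$\sum_{j\ge2}k\,3^{6j}(j_0t/\mu)^{2j+1}\le k\sum_{j\ge2}(27j_0t/\mu)^{2j+1}=O(k^{-3/2}),$$
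because $t<16k^{1/4}$ implies $27j_0t/\mu\le k^{-1/2}$ for large $k$. ∎

*Proof of Theorem 1.*

**Step 1: the basic scheme.** Consider an ideal decoder that accepts precisely the buckets holding one remaining non-zero chunk. Its execution does not depend on the labels. By Lemma 3, it recovers $d$ with probability $1-O(1/k)$.

Fix one of its tests, and let $X$ be the set of remaining non-zero chunks in the bucket. If $X$ is empty, the real test also rejects. If $X=\{c\}$, then Lemma 1 shows that $I$ exists. The real test returns $c$ unless another label agrees with $r_c$ on $I$, which has probability at most $nQ^{-N/4}$.

If $|X|\ge2$, accepting a chunk $c^*$ requires
$$\sum_{c\in X}(r_c-r_{c^*})\circ x_c=0 .$$
Choose $c\in X\setminus\{c^*\}$ and condition on all other labels. By Lemma 1, the equation prescribes at least $N/4$ coordinates of $r_c$. A union bound over $c^*$ again gives $nQ^{-N/4}\le n^{-2}$.

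The two decoders thus agree on all $O(k)$ tests with probability $1-O(1/k)$. This proves the theorem with $R'$ in place of $R$.

**Step 2: from $\log n$ to $\log(2n/k)$.** Put $\nu=\lceil2n/k\rceil$. If $k\le\nu^{30}$, then $R'=O(R)$ and we are done. If $\nu$ is below an absolute constant, use the identity matrix. So assume that $\nu$ is large and $k>\nu^{30}$. We may also assume $\beta\le\nu$, since $R=1$ already at $\beta=\nu$.

Put $k_0=\nu^5$ and $b=\lceil\beta R\rceil\le\nu^2$. Cut the columns into *pieces* of $b$ consecutive columns. Send each piece independently to a uniformly random one of $P=\lceil k/k_0\rceil$ *parts*. Each part keeps its first $k_0^2$ pieces and applies to them an independent basic scheme of length $\nu^{12}$ and sparsity $3k_0$, padding with zeros. Let $\hat d$ be the combined estimate.

These schemes have $O(\rho kR)$ rows in total and meet the required time bound. Each piece is met by $O(b)$ rows, so property 3 holds.

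Call a part *bad* if it receives more than $k_0^2$ pieces, receives more than $3k_0$ non-zero entries, or is decoded incorrectly. Condition on the destination of any one piece. The number of other pieces in a given part has mean at most $\nu k_0$. The number of non-zero entries they bring has mean at most $k_0$ and variance at most $bk_0$. By the Markov and Chebyshev inequalities and Step 1, the part is bad with probability $O(\nu^{-3})$.

Every wrong coordinate of $\hat d$ is a non-zero entry of $d$ sent to a bad part, or one of the at most $3k_0$ outputs of a bad part. Hence $\mathbb E\|d-\hat d\|_0=O(k/\nu^3)$.

This count depends on at most $\nu k$ independent choices, namely the destinations of the pieces and the designs of the parts. Changing one choice changes the count by at most $4\nu^{12}$. McDiarmid's inequality gives
$$\Pr\big[\|d-\hat d\|_0>k/\nu^2\big]\le\exp\big(-k/(32\nu^{29})\big)=O(1/k).$$

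**Step 3: removing the remaining errors.** Pad the vector with zeros to length $\nu k$. Take 16 independent uniform partitions of the columns into $k$ sets of size $\nu$, and measure the sum over every set. These $16k$ rows preserve property 3.

Fix $s\le k/\nu$ columns and reveal their $16s$ placements in turn. Each placement falls in a row already used by these columns with conditional probability at most $2s/k$. The probability that some such set has at least $4s$ repeats is at most
$$\sum_{1\le s\le k/\nu}\Big(\frac{e\nu k}{s}\Big)^s2^{16s}\Big(\frac{2s}{k}\Big)^{4s}\le\sum_{1\le s\le k/\nu}\Big(\frac{s}{2k}\Big)^s=O(1/k).$$
Otherwise, more than $8s$ placements are alone in their rows. So every non-empty set of at most $k/\nu$ columns has a member that is alone in at least nine rows.

The decoder computes the values of the new rows on $d-\hat d$. While some column has nine rows with a common non-zero value, it adds that value to the corresponding entry of $\hat d$. Each step lowers the number of non-zero rows by at least two. There are thus at most $8k/\nu^2$ steps, and the error always has at most $9k/\nu^2\le k/\nu$ non-zero entries. By the property just proved, the process can stop only when $\hat d=d$.

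Only columns in initially non-zero or subsequently changed rows need to be examined. This takes $O(k)$ operations, and we abort if that bound is exceeded. ∎

## VII. The SPOT algorithm

### A. Link delay estimation

Put $W=\lfloor M/2\rfloor-1\ge1$, so that $\log(2W)=\Theta(\log M)$.

**Definition 1 (Routing tree).** A routing tree is a rooted tree with edge lengths $\omega_f\ge0$ whose vertices include $\mathcal V$, and in which the distance between any two nodes is at least their distance in $\mathcal N$.

Attach each link to one of its endpoints, and number the links in depth-first order of these endpoints. The links attached below a tree edge $f$ then form an interval $I_f$, whose size we denote by $n_f$. For a row $a$ with support $X$, define
$$\operatorname{cost}(a)=|X|+\sum_{f:\,I_f\cap X\ne\emptyset}\omega_f .$$

**Lemma 4 (Routing a row).** If $a\in\{0,\dots,W\}^{\mathcal E}$, then $a\cdot d$ can be computed from $O(1+\operatorname{cost}(a)/L)$ probes that begin and end at the monitor.

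*Proof.* Visit the attached endpoints of the links of $X$ in order, along shortest paths. At each one, cross its link and return. This walk has at most $2\operatorname{cost}(a)$ steps. Cut it into segments of $\lfloor L/2\rfloor$ steps, the last possibly shorter. Assign each link of $X$ to one segment containing it.

Join a segment to the monitor by a shortest path. This gives a connected subgraph $H$ with at most $L$ links. The first probe is an Euler tour of $H$ with every link doubled. The second is an Euler tour in which each assigned link $e$ instead has multiplicity $2+2a_e\le M$. Half the difference of the outputs is $\sum a_ed_e$ over the assigned links. Sum over the segments. ∎

By property 3 and Lemma 4, the matrix of Theorem 1 can be measured with
$$O\Big(\rho kR+\frac1L\Big[n\beta R+\sum_{f:\,n_f>0}\omega_f\min\{\rho kR,\ n_f+\beta R\}\Big]\Big)\tag{1}$$
probes. In this section we use a breadth-first spanning tree rooted at the monitor, with unit lengths. It has at most $n$ edges, and $\sum_fn_f\le nD$. So (1) is at most
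$$O\big(\rho kR+n(\beta R+D)/L\big).\tag{2}$$
Taking $\rho=\beta=1$ and sparsity $K$ in (2) gives the first comparison in Section II-A.

*Proof of Theorem 2.* Choose $\rho=\lceil1/\lambda\rceil$. Choose $\beta=1$ if $\lambda\le M$, and $\beta=\lambda/2$ otherwise. Then
$$\log(2W\rho\beta)=\Theta\big(\log(M(\lambda+1/\lambda))\big),\qquad \rho k+n\beta/L=O(k+n/L).$$
Hence $\rho kR+n\beta R/L=O(m_1)$. Also $kR\log\beta=O(k\log n)$, and this term vanishes when $\lambda\le M$.

Put $\kappa=k\lceil\log D/\log(kM)\rceil$. If $D\le\kappa$, then Theorem 1 and (2) prove the result. Suppose now that $D>\kappa$, so that $D>k$. Cut the ordered links into *blocks* of $D$ links, the last possibly shorter.

*Locating the blocks.* Give each block $3k$ consecutive cells. Send each link independently to a uniformly random cell of its block. The vector of cell sums is $k$-sparse, and we pad it to length $6n$. Apply Theorem 1 to it with the above $\rho$ and $\beta$, giving each link the column of its cell.

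A block is met by $O(k+\beta R)$ rows, and $I_f$ intersects at most $n_f/D+2$ blocks. The total cost of the rows is therefore $O(n(k+\beta R))$. By Lemma 4, they need $O(m_1+nk/L)$ probes.

Consider a block with a congested link, and fix the cells of all its other links. At most one choice for the remaining link makes all cell sums of the block zero. We perform the construction twice independently. The probability that some congested block has zero cell sums both times is then at most $k(3k)^{-2}=1/(9k)$. Outside this event, the two recovered vectors identify exactly the congested blocks.

*Reading the values.* Give each block an independent uniform name in $\{1,\dots,10k^3\}$. Map each link to the pair consisting of its block's name and its position in the block. Summing the delays with the same image gives a $k$-sparse vector of length $10k^3D$. The congested blocks have distinct names except with probability $1/(20k)$. In that case this vector, together with the list of congested blocks, determines $d$.

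Apply Theorem 1 to this vector with $\rho=1$. Take $\beta=k$ if $k>M^2$, and $\beta=1$ otherwise. Since $D>k$, there are $O(\kappa)$ rows. Each has cost at most $2n$, so they need $O(n\kappa/L)=O(m_2)$ probes.

If $k\le M^2$, decoding these rows takes $O(\kappa)$ operations. Otherwise it takes $O(\kappa\log k)=O(k\log n)$. In the latter case, $\lambda\le M$ implies $n/L=k/\lambda\ge\sqrt k$, and the time is then also $O(m_2)$.

We used Theorem 1 three times. The total failure probability is at most $\big(\frac3{20}+\frac19+\frac1{20}\big)/k<1/(3k)$. ∎

### B. Node delay estimation

*Proof of Theorem 4.* Take a breadth-first tree rooted at the monitor $v_0$, and order the children of each node. For a neighbour $v$ of $v_0$, the walks $v_0vv_0$ and $v_0vv_0vv_0$ have delays $2d_{v_0}+d_v$ and $3d_{v_0}+2d_v$. These determine $d_{v_0}$.

Identify each other node $v$ with the tree link above it. A loop on this link adds $\delta_v=d_v+d_{\operatorname{parent}(v)}$ to the output. Put $z_v=\delta_v$ if $v$ is a first child. If $v$ has a preceding sibling $v^-$, put $z_v=\delta_v-\delta_{v^-}=d_v-d_{v^-}$. A delay $d_v$ occurs only in the entries for $v$, its next sibling and its first child. Hence $z$ is $3k$-sparse.

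Apply Theorem 2 to $z$ on the tree, with sparsity $\min\{3k,n\}$. Its proof uses only that every node is within distance $D$ of the monitor. It remains to simulate each pair of probes in Lemma 4, with subtree $H$ and weights $a$. Write $v^+$ for the next sibling of $v$, with $a_{v^+}=0$ if there is none. Then
$$a\cdot z=\sum_va'_v\delta_v,\qquad a'_v=a_v-a_{v^+}\in[-W,W].$$
Add to $H$ the preceding sibling of each of its links. The result is connected, contains the support of $a'$, and has at most $2L$ links. Take two Euler tours of it from $v_0$, with multiplicities $2+2\max\{a'_v,0\}$ and $2+2\max\{-a'_v,0\}$. Their outputs differ by $a\cdot z$.

Finally, recover $d$ from $d_v=z_v-d_{\operatorname{parent}(v)}$ or $d_v=z_v+d_{v^-}$. Use a priority queue in depth-first order, initially holding $v_0$ and the support of $z$. Whenever a node has non-zero delay, insert its first child and next sibling. Nodes never inserted have delay zero. This takes $O(k\log n)$ operations. ∎

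## VIII. Lower bounds

**Lemma 5.** Fix a reliable scheme and a set $U$ of $u\ge1$ links. Let $m_U$ be the expected number of probes that use a link of $U$.

1. $m_U\ge\frac23\min\{k,u\}$.
2. Suppose $u\ge k$ and $d$ is the indicator of a uniformly random $k$-subset of $U$. Then the entropy of the outputs, conditional on the design, is at least $\frac23k\log(u/k)-1$.

*Proof.* Put $s=\min\{k,u\}$, and give $s$ fixed links of $U$ independent uniform delays in $\{1,\dots,B\}$. A design in which fewer than $s$ probes use these links has at most $(sMB+1)^{s-1}$ possible output vectors. There are $B^s$ inputs, so its success probability tends to zero uniformly as $B\to\infty$. Hence at least $s$ probes use $U$ with probability at least $2/3$. Part 2 is Fano's inequality together with $\binom uk\ge(u/k)^k$. ∎

*Proof of Theorem 3.* Part 1 with $U=\mathcal E$ gives $m\ge2k/3$. Summing it over single links gives $mL\ge2n/3$. Thus
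$$m=\Omega(k+n/L).\tag{3}$$

Now let $d$ be the indicator of a uniformly random $k$-subset of $\mathcal E$. The number $Z$ of congested links on a fixed probe has mean at most $\lambda$. The geometric distribution maximizes entropy for a given mean, so the entropy of $Z$ is at most $\log(1+\lambda)+\lambda\log(1+1/\lambda)$. Given $Z\ge1$, the output takes at most $MZ$ values. The entropy of the output is therefore at most
$$2\log(1+\lambda)+\lambda\log(1+1/\lambda)+\min\{1,\lambda\}\log M=O(\min\{1,\lambda\}\Lambda),$$
where $\Lambda=\log(M(\lambda+1/\lambda))$. Part 2 gives $k\log(n/k)=O(1+m\min\{1,\lambda\}\Lambda)$. Divide by $\min\{1,\lambda\}\Lambda$, and use (3) and the identity $k/\min\{1,\lambda\}=\max\{k,n/L\}$. This yields
$$(k+n/L)\log(n/k)/\Lambda=O(m).$$
Together with (3), this proves $m=\Omega(m_1)$.

For the second bound, put $\ell=\lfloor D/2\rfloor$. Join $\lfloor n/\ell\rfloor$ paths of length $\ell$ at a common centre, and add one shorter path for the remaining links. Let $U$ consist of the outer $u=\lceil\ell/2\rceil\ge D/6$ links of one full path.

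Part 1 gives $m_U\ge\frac23\min\{k,u\}$. If $u>k$, each output in Part 2 takes at most $kM+1$ values, so
$$m_U\log(kM+1)\ge\tfrac23k\log(u/k)-1.$$
These two estimates give $m_U=\Omega(\min\{D,\kappa\})$, where $\kappa=k\lceil\log D/\log(kM)\rceil$.

Extend every probe by a path to the centre; it then has at most $2L$ links. If it uses $U$, it contains at least $\ell/2$ links of the path containing $U$. Summing over the full paths gives
$$2Lm\ge\lfloor n/\ell\rfloor\cdot\frac\ell2\cdot\Omega(\min\{D,\kappa\}).$$
Hence $m=\Omega(m_2)$. ∎

## IX. Exploiting network structure

SPOT is optimal on every network whenever $m_2=O(m_1)$. In other cases a particular network may need far fewer than $m_2$ probes. The authors of [1] proposed Steiner trees and network decomposition for this purpose. Choosing the routing tree gives guarantees relative to the true optimum.

We use the theorem of Fakcharoenphol, Rao and Talwar [13]. For any metric on $p$ points, one can sample in polynomial time a weighted tree containing the points, such that no distance decreases and each distance grows by a factor $O(\log p)$ in expectation. Its use here follows the approach to buy-at-bulk network design in [14].

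**Theorem 5 (Individual networks).** Let $m^*$ be the least number of probes of a reliable scheme for link delays on $\mathcal N$.

1. On every network, a random routing tree yields a reliable scheme whose expected number of probes is $O\big(m^*\lceil\log(2n/k)/\log M\rceil\log n\big)$.
2. On a square grid with $k\ge n^\varepsilon$, we have $m^*=\Theta_\varepsilon(k+n\sqrt k/L)$, and a suitable routing tree attains this.

*Proof.* Extend every probe of an optimal scheme by a shortest path to the monitor. Each then has at most $2L$ links.

For Part 1, sample the tree of [13] for the shortest-path metric and root it at the monitor. Put $\Gamma=\sum_f\omega_f\min\{k,n_f\}$. With $\rho=\beta=1$, bound (1) is $O\big(R(k+(n+\Gamma)/L)\big)$.

By Lemma 5, at least $\frac23\min\{k,n_f\}$ probes of the optimal scheme use $I_f$, in expectation. The extension of such a probe contains the root and a node below $f$. It therefore contains a link whose endpoints are separated by $f$. So $\frac23\Gamma$ is at most the expected sum, over the links of all extended probes, of the tree distance between their endpoints. Averaging over the tree gives $\mathbb E\Gamma=O(m^*L\log n)$. Now apply (3).

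For Part 2, put $s=\lceil\sqrt k\rceil$. Take as a backbone the top row and every $s$-th column, starting with the first. Join every other node to its left neighbour, and root the tree at the top left corner. The backbone has $O(n/s)$ edges, and every other tree edge has $n_f=O(s)$. With $\rho=1$ and $\beta=\sqrt k$ we have $R=O_\varepsilon(1)$, so (1) gives the upper bound.

For the lower bound, suppose first that the side of the grid is at least $2(3s+1)$. There are then $\Omega(n/k)$ disjoint squares of side $3s+1$ that avoid the monitor. The central subgrid of side $s+1$ in each has at least $k$ links. By Lemma 5, at least $2k/3$ probes use it in expectation, and the extension of each has at least $s$ links in the square. Thus $m^*L=\Omega(n\sqrt k)$, and (3) supplies the term $k$. If the grid is smaller, then $k=\Omega(n)$ and $L\ge2D=\Omega(\sqrt n)$, so (3) alone suffices. ∎

Two questions remain open. We do not know whether the logarithmic factors in Part 1 can be removed on all networks. We also do not know whether the optimal number of probes can always be decoded in linear time when $\lambda>M$.
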